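# An Exact Criterion for Local Conditioning in Compositional Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiroušek and Shenoy proved that a decomposable compositional model in a valuation-based system (VBS) can be conditioned on a variable by local computation. We replace decomposability by a necessary and sufficient condition. Fix the structure of a model, a query, a family of stored marginals, and a family of sets on which valuations may be formed. If a certain covering condition holds, the query can be answered on these sets, through a decomposable model, in every VBS that obeys the usual laws of removal. If it fails, then in probability theory, with state spaces above an explicit size, no finite sequence of combinations, removals and marginalizations on these sets gives the answer, for almost all positive inputs. The condition can be tested in time polynomial in the size of the structure and the number of permitted sets. We deduce the exact class of structures for which the conclusion of Jiroušek and Shenoy holds; it is larger than the decomposable class. An example shows that necessity does not extend to positive possibility functions.

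## 1. Introduction

A compositional model assembles a joint valuation from low-dimensional ones without counting shared knowledge twice. Such models were introduced for probability theory [12], and Jiroušek and Shenoy [13] carried them over to valuation-based systems (VBS) [20]. Their main result concerns decomposable models. In such a model, the marginals of the conditional given a variable can be computed without leaving the sets of the model. They remark that conditioning may be very hard in other models, and they ask how such a model can be transformed efficiently into a decomposable one.

Procedures for marginalization and conditioning in non-decomposable probabilistic models are given in [3, 4, 17]. For Bayesian networks, one can discard irrelevant variables [19] or pass to a directed convex subgraph [9, 10]. Kohlas [14] extended the algebra of composition to separative valuation algebras. These results supply methods of computation, whereas our question is when any local method exists.

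The closest converse results are the following. The tree projection theorem [7, 18] characterizes the relational queries that can be solved by programs of joins, projections and semijoins. Jensen and Jensen [11] argued that a general local method for updating a system of marginals must contain a triangulation; they present this as a statement that needs further precision, and their instances rely on impossible configurations. Treewidth lower bounds are known for circuits without division [15], and for arbitrary algorithms under complexity hypotheses [6, 16]. Our setting has two features that these bounds do not treat exactly: removal can cancel intermediate results, and stored marginals can save work. Indeed, treewidth is not the right answer here (Example 3).

The goal of this paper is to decide, for each structure and each query, whether local computation is possible. Theorem 1 gives the criterion. Its sufficiency holds under the laws used in [13], and it contains the conditioning result of that paper. Its necessity is proved for probability theory with sufficiently large state spaces. The lower bound uses no complexity hypothesis and permits any finite number of steps, but it concerns only exact computations made with the VBS operators. Its proof uses Strassen's idea of expanding quotients in power series [22], together with a device related to the parity gadgets of Cai, Fürer and Immerman [5].

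The paper is organized as follows. Section 2 recalls the VBS framework, and Section 3 states the main theorem. Sections 4 and 5 prove its two parts. Section 6 shows how to test the criterion. Section 7 compares the result with the decomposable case, Section 8 discusses possibility theory, and Section 9 concludes.

## 2. Valuation-Based Systems

In this section, we fix the laws that we use and recall some standard facts. The notation follows [13].

**Operators.** Every valuation has a domain, which is a finite set of variables. Combination $\sigma\oplus\rho$ and removal $\sigma\ominus\rho$ give valuations for the union of the two domains. Marginalization $\sigma^{-X}$ deletes $X$, and $\sigma^{\downarrow z}$ deletes all variables outside $z$. We write $\iota_\rho=\rho\ominus\rho$. By a VBS we mean a system with the following properties.

1. (*Combination*) The operator $\oplus$ is commutative and associative. For each set $w$ there is a neutral valuation $\iota_w$ for $w$, with $\sigma\oplus\iota_w=\sigma$ whenever $w$ lies in the domain of $\sigma$.
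2. (*Marginalization*) The order of deletion is immaterial, and $(\rho\oplus\sigma)^{-X}=\rho^{-X}\oplus\sigma$ if $X$ is not in the domain of $\sigma$. A normal valuation has $\sigma^{\downarrow\emptyset}=\iota_\emptyset$.
3. (*Removal*) $(\pi\oplus\theta)\ominus\rho=\pi\oplus(\theta\ominus\rho)$.
4. (*Support*) $\sigma\oplus\iota_{\sigma^{\downarrow z}}=\sigma$ for every subset $z$ of the domain of $\sigma$.

These laws are assumed or derived in [13]. They hold in discrete probability theory, in possibility theory with the product $t$-norm, and in Spohn's theory. Kohlas [14] points out that belief functions and densities need a different axiomatization, and we make no claim about them. By Property 3, $\sigma\ominus\rho=\sigma\oplus(\iota_\emptyset\ominus\rho)$, so combinations and removals may be reordered freely.

**Composition.** For valuations $\rho$ for $r$ and $\sigma$ for $s$, let
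$$\rho\triangleright\sigma=\rho\oplus\sigma\ominus\sigma^{\downarrow r\cap s}.$$
Repeated compositions are read from left to right. For valuations with the same domain, $\sigma\gg\rho$ means $\rho\oplus\iota_\sigma=\rho$. If $\sigma^{\downarrow r\cap s}\gg\rho^{\downarrow r\cap s}$, then $(\rho\triangleright\sigma)^{\downarrow r}=\rho$ [13, Theorem 2].

**Proposition 1.** *Suppose $\alpha$ and $\beta$ are valuations for $x$ and $y$. Let $z=x\cap y$ and $\pi=\alpha\oplus\beta$. Then:*

1. *$\pi=\pi^{\downarrow y}\triangleright\pi^{\downarrow x}$.*
2. *If $\rho$ is a valuation for $z$ and $\pi^{\downarrow z}\gg\rho$, then $\rho\triangleright\pi^{\downarrow x}=\rho\triangleright\alpha$.*

*Proof:* We have $\pi^{\downarrow z}=\alpha^{\downarrow z}\oplus\beta^{\downarrow z}$, and hence $\pi^{\downarrow x}=\alpha\oplus\beta^{\downarrow z}=(\alpha\ominus\alpha^{\downarrow z})\oplus\pi^{\downarrow z}$. Therefore
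$$\pi^{\downarrow x}\ominus\pi^{\downarrow z}=(\alpha\ominus\alpha^{\downarrow z})\oplus\iota_{\pi^{\downarrow z}}.$$
Both $\pi^{\downarrow y}=\alpha^{\downarrow z}\oplus\beta$ and $\rho$ absorb the last factor. Combining the equation with each of them gives the two statements. □

**Covers.** A sequence of sets has the *running intersection property* (RIP) if the intersection of each later set with the union of its predecessors lies in one predecessor. Up to reordering, this means that the sets are the nodes of a *junction tree*, a tree in which the nodes containing any given variable are connected [2]. In particular, any set can be put first. Two RIP sequences can therefore be *glued* into one whenever their common variables lie in a single member of each.

Suppose $\mathcal D$ is a family of sets closed under taking subsets. A *$\mathcal D$-cover* of a list of sets is an RIP sequence of members of $\mathcal D$ such that each listed set lies in one of them. This is the tree projection of [7]. Deleting a variable from all members preserves RIP, so we always assume that a cover contains only variables of the listed sets.

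The next proposition is the usual local computation scheme [21].

**Proposition 2.** *Suppose $(w_1,\dots,w_l)$ has RIP, and $\alpha$ is a valuation for $w_1\cup\dots\cup w_l$ that is a combination of factors, each with domain inside some $w_j$. Then*
$$\alpha=\alpha^{\downarrow w_1}\triangleright\dots\triangleright\alpha^{\downarrow w_l}.$$
*Each $\alpha^{\downarrow w_j}$ can be computed from the factors and neutral valuations using only subsets of $w_1,\dots,w_l$.*

*Proof:* Let $w=w_1\cup\dots\cup w_{l-1}$. After inserting neutral valuations, write $\alpha=\alpha'\oplus\alpha''$, where $\alpha'$ is for $w$ and $\alpha''$ is for $w_l$. Proposition 1 gives $\alpha=\alpha^{\downarrow w}\triangleright\alpha^{\downarrow w_l}$. Also $\alpha^{\downarrow w}=\alpha'\oplus(\alpha'')^{\downarrow w\cap w_l}$, and by RIP this is a combination of the same kind for $(w_1,\dots,w_{l-1})$. Induction proves the formula and computes $\alpha^{\downarrow w_1}$. Any $w_j$ can be put first. □

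## 3. Local Computation in Compositional Models

In this section, we define models, queries and local computations, and we state the main theorem.

**Models.** A *structure* is any sequence of sets $(s_1,\dots,s_n)$. Put
$$t_i=s_1\cup\dots\cup s_i,\qquad t=t_n,\qquad p_i=s_i\cap t_{i-1},\qquad h_i=s_i\setminus p_i,$$
with $t_0=\emptyset$. A *compositional model* is $\tau=\kappa_1\triangleright\dots\triangleright\kappa_n$, where $\kappa_i$ is a normal valuation for $s_i$ and $\kappa_i^{\downarrow p_i}\gg(\kappa_1\triangleright\dots\triangleright\kappa_{i-1})^{\downarrow p_i}$ for $i\ge2$. Since composition preserves the first marginal,
$$\tau^{\downarrow t_i}=\tau^{\downarrow t_{i-1}}\oplus\kappa_i\ominus\kappa_i^{\downarrow p_i}.\tag{1}$$
By Proposition 1, $\tau$ is unchanged if each $\kappa_i$ is replaced by $\tau^{\downarrow s_i}$. The model is *decomposable* if the structure has RIP.

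**Queries.** A *query* consists of subsets $q,r,o_1,\dots,o_m$ of $t$, where $m\geq0$. Given evidence valuations $\lambda_j$ for $o_j$, put $\pi=\tau\oplus\lambda_1\oplus\dots\oplus\lambda_m$. Given also a normal valuation $\rho$ for $r$ with $\pi^{\downarrow r}\gg\rho$, the *answer* is
$$(\rho\triangleright\pi)^{\downarrow q}.$$
For $r=\emptyset$, this is a posterior marginal. For $m=0$, it is a marginal after updating by Jeffrey's rule. For $m=0$, $r=\{X\}$ and $\rho=\iota_{\tau^{\downarrow\{X\}}}$, it is a marginal of the conditional $\tau(t\setminus\{X\}\mid\{X\})=\tau\ominus\tau^{\downarrow\{X\}}$ studied in [13].

**Local Computations.** Fix two nonempty families $\mathcal K\subseteq\mathcal D$ of subsets of $t$, both closed under taking subsets. The *permitted* family $\mathcal D$ contains $q$, $r$, and all $s_i$ and $o_j$. The *stored* family $\mathcal K$ specifies which marginals of $\tau$ are available.

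A *$\mathcal D$-local computation* is a finite sequence of combinations, removals and marginalizations in which every valuation has its domain in $\mathcal D$. Its inputs are the $\kappa_i$, the $\lambda_j$, $\rho$, the marginals $\tau^{\downarrow k}$ for $k\in\mathcal K$, and the $\iota_w$ for $w\in\mathcal D$. Inputs and intermediate results may be reused.

Let $\mathcal S$ be the family of all subsets of the $s_i$. The setting of [13] is $\mathcal K=\mathcal D=\mathcal S$. If only the $\kappa_i$ are known, we take $\mathcal K=\{\emptyset\}$.

**The Covering Condition.** For $z\subseteq t$, let $\mathrm{an}(z)$ be the smallest superset of $z$ that contains $p_i$ whenever it meets $h_i$. Put
$$a=\mathrm{an}(q\cup r\cup o_1\cup\dots\cup o_m),\qquad I=\{i: h_i\cap a\ne\emptyset\},\qquad e_i=s_i\cap a\quad(i\in I).$$
Let $G$ be the graph on $a$ in which two variables are adjacent if they share some $e_i$ or $o_j$. For a connected set $c$, let $N(c)$ be the set of its neighbors outside $c$.

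Let $b$ be the union of the components of $G-r$ that meet $q$. Let $E$ be the list of those $e_i$ and $o_j$ that meet $b$, with equal sets listed separately. Every member of $E$ lies in $b\cup r$. So far, this is the familiar pruning of irrelevant variables [19].

A set $u\subseteq b$ is *hideable* if it is disjoint from $q$ and from all $o_j$, and $N(c)\in\mathcal K$ for every connected component $c$ of $u$. For a list $J$, let $J/u$ consist of the members of $J$ disjoint from $u$, together with these sets $N(c)$. The *covering condition* is:

> There is a hideable set $u$ such that $E/u$, together with $r$ and $q$, has a $\mathcal D$-cover.

Finally, let $n_Y$ be the number of sets $s_i$ and $o_j$ that contain $Y$. We call finite state spaces *large* if $|\Omega_Y|\ge2(n_Y+1)$ for every $Y$.

**Theorem 1.** *Suppose a structure, a query, and families $\mathcal K\subseteq\mathcal D$ are given as above.*

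1. *If the covering condition holds, then one $\mathcal D$-local computation, with $O(n+m+|t|)$ steps, gives the answer for all inputs in every VBS. Moreover, order the cover $(w_1,\dots,w_l)$ so that $r\subseteq w_1$, and let $x$ be its union. There is a decomposable valuation $\alpha$ for $x$, whose marginals $\alpha^{\downarrow w_j}$ are $\mathcal D$-locally computable, such that*
$$(\rho\triangleright\pi)^{\downarrow x}=\rho\triangleright\alpha^{\downarrow w_1}\triangleright\dots\triangleright\alpha^{\downarrow w_l}.\tag{2}$$
2. *Suppose the covering condition fails, and consider probability theory on any large state spaces. For Lebesgue-almost all strictly positive $\kappa_i$, $\lambda_j$ and $\rho$, no $\mathcal D$-local computation gives the answer. If $r=\{X\}$, this remains true with $\rho$ fixed to be uniform.*

For a decomposable model with $r=\{X\}$, $q=s_j$ and $m=0$, the condition holds with $u=\emptyset$ and the structure itself as a cover. This recovers the conditioning result of [13].

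In Statement 2, the computation may depend on the numerical inputs, so branching on intermediate values does not help. By taking for $\mathcal D$ all sets up to a given size, we obtain the exact dimension of the largest table that a query requires.

## 4. Conditioning under the Covering Condition

In this section, we prove the first part of Theorem 1. For $i\in I$, let $\gamma_i=\kappa_i^{\downarrow e_i}\ominus\kappa_i^{\downarrow p_i}$. Then
$$\tau^{\downarrow a\cap t_i}=\bigoplus_{j\in I,\ j\le i}\gamma_j.\tag{3}$$
Indeed, if $i\notin I$, then $a\cap t_i=a\cap t_{i-1}$. If $i\in I$, then $p_i\subseteq a$. In Equation (1), the variables of $h_i\setminus a$ then occur only in $\kappa_i$, and those of $t_{i-1}\setminus a$ occur only in $\tau^{\downarrow t_{i-1}}$. Equation (3) follows by induction.

The next theorem deletes a hideable set without computing anything inside it. It is related to the reductions of Bína and Jiroušek [3], which also delete many variables at once. Since $e_i$ is complete in $G$, it meets at most one component of a set $u$.

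**Theorem 2.** *Suppose $u$ is hideable. For $i\in I$, let $\theta_i=\gamma_i$ if $e_i\cap u=\emptyset$, and let*
$$\theta_i=\tau^{\downarrow N(c)\cap t_i}\ominus\tau^{\downarrow N(c)\cap t_{i-1}}$$
*if $e_i$ meets the component $c$ of $u$. Then $\tau^{\downarrow a\setminus u}=\bigoplus_{i\in I}\theta_i$.*

*Proof:* Let $v_i=(a\setminus u)\cap t_i$. For $i\notin I$ we have $v_i=v_{i-1}$. So it suffices to prove $\tau^{\downarrow v_i}=\tau^{\downarrow v_{i-1}}\oplus\theta_i$ for $i\in I$. If $e_i\cap u=\emptyset$, this follows from Equation (3) and Property 2.

Suppose $e_i$ meets $c$, and put $z=N(c)\cap t_i$. Split the factors in Equation (3) according to whether $e_j$ meets $c$. The first group includes $\gamma_i$ and has its variables in $c\cup z$. The second has its variables in $(a\cap t_{i-1})\setminus c$.

The variables of $c$ occur only in the first group, and the other variables of $u$ occur only in the second. After deleting $u$ and inserting neutral valuations, we see that $\tau^{\downarrow v_i}$ is the combination of a valuation for $z$ and a valuation for $v_{i-1}$. These sets intersect in $N(c)\cap t_{i-1}$. By Proposition 1,
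$$\tau^{\downarrow v_i}=\tau^{\downarrow v_{i-1}}\triangleright\tau^{\downarrow z}=\tau^{\downarrow v_{i-1}}\oplus\theta_i.\qquad\square$$

*Proof of Theorem 1, Statement 1:* Each $\theta_i$ is computable locally from the inputs. All $o_j$ lie in $a\setminus u$, so
$$\pi^{\downarrow a\setminus u}=\bigoplus_{i\in I}\theta_i\oplus\bigoplus_{j=1}^m\lambda_j.$$
The union of the cover is $x=(b\setminus u)\cup r$. Let $\alpha$ combine $\iota_{w_1},\dots,\iota_{w_l}$ with those $\theta_i$ and $\lambda_j$ for which $e_i$ or $o_j$, respectively, belongs to $E$. Let $\beta$ combine the remaining factors with $\iota_{a\setminus b}$.

Then $\pi^{\downarrow a\setminus u}=\alpha\oplus\beta$, and the domains $x$ and $a\setminus b$ intersect in $r$. By Property 2 and Proposition 1,
$$(\rho\triangleright\pi)^{\downarrow x}=\rho\triangleright\pi^{\downarrow x}=\rho\triangleright\alpha.$$
Every factor of $\alpha$ has its domain inside some $w_j$. Thus Proposition 2 shows that $\alpha$ is decomposable and computes its marginals. Expanding the compositions gives Equation (2).

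To obtain the answer, first compute $\alpha^{\downarrow r}$. Then add $\rho\ominus\alpha^{\downarrow r}$ to the factors of $\alpha$, and use Proposition 2 again with a set containing $q$. Members of the cover that bring no new variable can be omitted, so we may assume $l\le|t|+1$. This gives the bound on the number of steps. □

## 5. Necessity for Probability Theory

In this section, we prove the second part of Theorem 1. We expand a computation in powers of small parameters and show that every term it can produce comes with a cover.

It is convenient to scale normal tables to have average one. Marginalization is then averaging, and $\iota_w=1$. Combination and removal are pointwise multiplication and division, followed by division by the average. We write $\langle\cdot\rangle$ for the average.

*Proof of Theorem 1, Statement 2:* The proof has five steps.

**1. Reduction to an identity.** Every entry produced by a computation is a rational function of the entries of the $\kappa_i$, $\lambda_j$ and $\rho$, with no pole at positive inputs. The same is true of the answer. Two rational functions that agree on a set of positive measure are identical, and there are only countably many computations. So we may assume that one computation is correct for all positive inputs. We shall derive the covering condition.

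Let $E^\circ$ be $E$ with $r$ added as a further member if $\rho$ is free to vary and $r$ meets a member of $E$. Otherwise let $E^\circ=E$. By the *special case* we mean that $r=\{X\}$, $\rho$ is fixed to be uniform, and $X$ lies in a member of $E$.

Let $R$ be the commutative complex algebra generated by symbols $\varepsilon_e$, $e\in E^\circ$, subject to $\varepsilon_e^2=0$. Its basis consists of the monomials $\varepsilon^J=\prod_{e\in J}\varepsilon_e$ for $J\subseteq E^\circ$. An element with nonzero constant term is invertible. By Taylor expansion, our rational identity remains valid for tables with entries in $R$ whose constant terms are positive real numbers.

**2. The test inputs.** Let $d_Y$ be the number of members of $E^\circ$ that contain $Y$, increased by one if $Y\in q$. Then
$$d_Y\ge2\quad\text{for every }Y\in b.\tag{4}$$
To see this, note that $Y$ lies in the set $e_i$ with $Y\in h_i$. By the minimality of $a$, it also lies in $q$, in some $o_j$, or in some $p_j$ with $j\in I$. Any $e_j$ or $o_j$ containing $Y$ belongs to $E$.

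For $d_Y\ge1$, choose a function $g_Y$ on $\Omega_Y$ that takes each $d_Y$-th root of unity once and is zero elsewhere. For $d_Y=0$, let $g_Y=1$. Except in the special case, put $\nu=1$.

In the special case, choose a set $B$ of $d_X$ further states of $X$, and let $g_X$ run through the $d_X$-th roots of $-1/2$ on $B$. Let $\nu$ be the function of $X$ with average one that is constant outside $B$ and twice that constant on $B$. Large state spaces permit these choices. We have
$$\langle g_Y^j\rangle=0\quad(0<j<d_Y),\qquad \langle g_Y^{d_Y}\rangle\ne0,\tag{5}$$
and, in the special case,
$$\langle\nu g_X^j\rangle=0\quad(1\le j\le d_X).\tag{6}$$

For $e\in E^\circ$, put $\varphi_e=1+\varepsilon_e\prod_{Y\in e}g_Y$. Take $\kappa_i=\varphi_{e_i}$, $\lambda_j=\varphi_{o_j}$ and $\rho=\varphi_r$ whenever the corresponding set is a member of $E^\circ$. Take all other tables equal to $1$. In the special case, also multiply by $\nu$ the table $\kappa_i$ with $X\in h_i$.

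All these tables have average one, and $\kappa_i^{\downarrow p_i}=1$. We verify the latter for $e_i\in E$, the other cases being immediate. In the special case with $X\in h_i$, use Equation (6). Otherwise choose $Y\in h_i\cap a$. Either $Y\in b$, or $Y\in r$ and $r$ is a member of $E^\circ$. In both cases $d_Y\ge2$, so $\langle g_Y\rangle=0$. It follows that
$$\tau=\nu\prod_{e_i\in E}\varphi_{e_i}.$$

For $J\subseteq E^\circ$, let $d_Y(J)$ be the number of members of $J$ containing $Y$. We say $J$ *touches* $Y$ if $d_Y(J)>0$. A touched variable is *closed* if $d_Y(J)=d_Y$, and *open* otherwise. Let $\partial J$ be the set of open variables. No variable of $q$ is ever closed. In a product of the $\varphi_e$ that includes those indexed by $J$, the coefficient of $\varepsilon^J$ is
$$\chi_J=\prod_Y g_Y^{d_Y(J)}.$$

Every nonempty $J\subseteq E$ has an open variable in $b$. Otherwise it touches, and hence closes, some variable of $b$. It then touches and closes all neighbors of that variable in $b$, and so a whole component of $G-r$. This is impossible because the component meets $q$.

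By Equation (5), it follows that $\pi=\nu\prod_{e\in E}\varphi_e$ is normal and $\pi^{\downarrow r}=\nu$. Therefore $\rho\triangleright\pi=\prod_{e\in E^\circ}\varphi_e$. The coefficient of $\varepsilon^{E^\circ}$ in the answer is
$$\prod_{Y\in q}g_Y^{d_Y-1}\ \prod_{Y\notin q}\langle g_Y^{d_Y}\rangle,\tag{7}$$
which is not the zero function.

**3. Solvable lists.** Call $J\subseteq E^\circ$ *solvable* if there is a hideable set $u$ of variables closed in $J$ such that $J/u$, together with $\partial J$, has a $\mathcal D$-cover. The empty list and all one-member lists are solvable with $u=\emptyset$. All $G$-neighbors of a closed variable in $b$ are touched, so the cover involves only touched variables.

We claim that if $J_1,J_2$ are disjoint and solvable, and $\partial J_1\cup\partial J_2\in\mathcal D$, then $J_1\cup J_2$ is solvable.

Let $u_1,u_2$ be the two hideable sets. A variable closed in one list is untouched by the other. Hence $u_1$ and $u_2$ are disjoint and non-adjacent, their union is hideable, and
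$$(J_1\cup J_2)/(u_1\cup u_2)=(J_1/u_1)\cup(J_2/u_2).$$
A variable touched by both lists is open in both. Thus both covers can be glued to the single set $\partial J_1\cup\partial J_2$, along $\partial J_1$ and $\partial J_2$, respectively. That set contains $\partial(J_1\cup J_2)$, which proves the claim.

**4. An invariant.** For $0\le j<d_Y$, let $V_Y^j$ be the space of scalar multiples of $g_Y^j$. For $X$ in the special case, also allow multipliers that are constant on $B$ and constant outside $B$. Let $V_Y^{d_Y}$ be the space of all complex functions on $\Omega_Y$. Then:

- $V_Y^jV_Y^{j'}\subseteq V_Y^{j+j'}$ whenever $j+j'\le d_Y$;
- $V_Y^0$ and $V_Y^{d_Y}$ contain the constants;
- for $0<j<d_Y$, every function in $V_Y^j$ has average zero.

Put $V_J=\bigotimes_Y V_Y^{d_Y(J)}$. Averaging over any variable maps $V_J$ into itself, and averaging over an open variable gives zero. Consequently, a nonzero member of $V_J$ depends on every variable of $\partial J$.

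For $w\in\mathcal D$, let $\mathcal R_w$ be the vector space of tables $F=\sum_JF_J\varepsilon^J$ that depend only on $w$ and satisfy
$$F_J\in V_J\ \text{ for all }J,\qquad F_J=0\ \text{ unless }J\text{ is solvable}.$$
We show that every valuation for $w$ in the computation belongs to $\mathcal R_w$.

*Inputs.* The assertion is clear for $\kappa_i$, $\lambda_j$, $\rho$ and $\iota_w$. Consider $\tau^{\downarrow k}$ with $k\in\mathcal K$. Its coefficients are averages of $\nu\chi_J$, where $J$ consists of sets $e_i$ only, so they lie in $V_J$.

Suppose such a coefficient is nonzero, and let $u$ be the set of touched variables outside $k$. By Equation (5), these variables are all closed. In the special case, Equation (6) shows that $X\notin u$. The sets $q$ and $o_j$ are not members of $J$, and neither is $r$. Hence $u$ avoids $q$, all $o_j$, and $r$, and in particular $u\subseteq b$.

Every neighbor of $u$ is touched, so $N(c)\subseteq k$ for each component $c$ of $u$. Thus $u$ is hideable. The single set $k$ covers $J/u$ and $\partial J$, so $J$ is solvable.

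*Marginalization.* Averaging over $Y$ maps $\mathcal R_w$ into $\mathcal R_{w\setminus\{Y\}}$.

*Multiplication.* Both factors belong to $\mathcal R_w$, where $w\in\mathcal D$ is the domain of the product. A coefficient of the product is a sum of terms $F_{J_1}F'_{J_2}$ with $J_1,J_2$ disjoint. Each such term lies in $V_{J_1\cup J_2}$. If it is nonzero, then both lists are solvable and $\partial J_1\cup\partial J_2\subseteq w$. Step 3 now shows that $J_1\cup J_2$ is solvable.

*Division.* The constant term $F_\emptyset$ of a divisor is positive. The space $V_\emptyset$ consists of the functions constant on the cells of a partition, so it contains $F_\emptyset^{-1}$. Therefore
$$F^{-1}=F_\emptyset^{-1}\sum_{j=0}^{|E^\circ|}(1-F/F_\emptyset)^j\in\mathcal R_w.$$
Normalization consists of an average and a division, so it is covered as well.

**5. Conclusion.** The answer belongs to $\mathcal R_q$. By Equation (7), $E^\circ$ is solvable. The set $\partial E^\circ$ consists exactly of the touched variables of $q$, so we can glue $q$ to the cover. If $r$ is not a member of $E^\circ$, then it is a singleton, or it meets the resulting cover only inside $q$. In either case, it can be glued as well. This is the covering condition. □

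## 6. Finding a Decomposable Model

In this section, we show how to find the hideable set and the cover. The method adapts the dynamic program of Arnborg, Corneil and Proskurowski [1].

**Theorem 3.** *The covering condition can be decided in time polynomial in $n$, $m$, $|t|$ and $|\mathcal D|$. If it holds, a hideable set and a cover can be found within the same bound.*

*Proof:* Let $E^*$ consist of $E$, $r$ and $q$. In this proof, adjacency refers to the graph $G^*$ on $b\cup r$ obtained by making all members of $E^*$ complete. For subsets of $b\setminus q$, components and boundaries are the same as in $G$.

Call a connected set $c$ *good* if it is hideable, or if there is $w\in\mathcal D$ with $N(c)\subsetneq w\subseteq c\cup N(c)$ such that all components of $c\setminus w$ are good. We claim that the covering condition holds if and only if all components of $G^*$ are good.

Suppose $c$ is good, and let $E_c^*$ list the members of $E^*$ that meet $c$. By induction, there is a hideable $u\subseteq c$ such that $E_c^*/u$ and $N(c)$ have a $\mathcal D$-cover. If $c$ is hideable, take $u=c$ and the single set $N(c)$. Otherwise, take the union of the hideable sets for the components of $c\setminus w$, and glue their covers to $w$. Gluing over the components of $G^*$ proves one implication.

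Conversely, take a hideable $u$ and arrange its cover as a junction tree. We show by induction on $|c|$ that a connected set $c$ is good whenever $N(c)$ lies in a node $w$. Note that $N(c)$ avoids $u$. So if $c\subseteq u$, then $c$ is a component of $u$ and is hideable.

Suppose $c\not\subseteq u$. Two variables outside $u$ share a node if they are adjacent, or are joined by a path with interior in $u$. Hence the nodes meeting $c$ form a subtree, and each variable of $N(c)$ lies in some node of this subtree. Let $w'$ be its node nearest to $w$. The junction property gives $N(c)\subseteq w'$. The components of $c\setminus w'$ have their boundaries in $w'$, so they are good by induction. Thus $w'\cap(c\cup N(c))$ shows that $c$ is good.

The recursion involves only components of $G^*-w$ for $w\in\mathcal D$. There are at most $|t||\mathcal D|$ of them, and we process them in order of size. □

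For a fixed bound on the dimension, $|\mathcal D|$ is polynomial in $|t|$. For $\mathcal D=\mathcal S$, it is at most the total size of the input tables, provided each variable has at least two states. In these cases, Theorems 1 and 3 answer the question in [13]: they efficiently produce a decomposable model for the query whenever a local computation valid in every VBS exists.

## 7. Comparison with Decomposable Models

In this section, we take $\mathcal K=\mathcal S$. We assume that every $h_i$ is nonempty, since other terms do not affect the model. For $z\subseteq t$, let $\mathcal A(z)$ list the sets $s_i\cap\mathrm{an}(z)$ for which $h_i$ meets $\mathrm{an}(z)$. We say a query is *local* if some $\mathcal D$-local computation answers it in every VBS. By Theorem 1, this is equivalent to the covering condition.

**Theorem 4.** *Suppose $\mathcal K=\mathcal S\subseteq\mathcal D$, and every $h_i$ is nonempty.*

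1. *The queries $\tau(t\setminus\{X\}\mid\{X\})^{\downarrow s_j}$ are local for all $X$ and $j$ if and only if every list $\mathcal A(\{X\}\cup s_j)$ has a $\mathcal D$-cover.*
2. *Suppose $\mathcal D=\mathcal S$, $r=\emptyset$, and there is one evidence valuation for each single variable. The queries $\pi^{\downarrow s_j}$ are local for all $j$ if and only if $s_1,\dots,s_n$ can be reordered to have RIP.*

*Proof:* In both statements, sufficiency follows by taking $u=\emptyset$. We prove necessity.

1\. For every $X$ and every $k\in\mathcal S$, the query with $r=\{X\}$ and $q=k$ is local, being a marginal of one of the given queries. So it satisfies the covering condition with some $u$. Enlarge $u$ to $u'$ by adding the components of $G-X$ that miss $k$. Their boundaries lie in $\{X\}$, so the same cover serves for $\mathcal A(\{X\}\cup k)/u'$ and $k$.

Call a connected set $c$ in the graph of a list $\mathcal A(z)$ a *pocket* if $N(c)\in\mathcal S$ and $c\subseteq\mathrm{an}(N(c))$. Every component $c$ of $u'$ is a pocket. Indeed, each of its variables has a chain of ancestor relations leading to $\{X\}\cup k$, and this chain leaves $c$ through $N(c)$.

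We claim that, for every pocket $c$, the members of its list that meet $c$ have a $\mathcal D$-cover that also covers $N(c)$. Use induction on $|c|$. Choose $X\in c$ and put $k=N(c)$. The members meeting $c$ lie in $c\cup k\subseteq\mathrm{an}(k)$, so they are also the members of $\mathcal A(\{X\}\cup k)=\mathcal A(k)$ that meet $c$.

Take $u'$ and the cover for this query. Since $u'$ avoids $\{X\}\cup k$, each of its components either lies in $c\setminus\{X\}$ or is disjoint from $c\cup k$. Those of the first kind are smaller pockets. Gluing their covers along their boundaries proves the claim.

Finally, take $k=s_j$ and glue the covers of all components of $u'$. This gives a cover of $\mathcal A(\{X\}\cup s_j)$.

2\. Here $a=t$, and only the empty set is hideable. The queries give covers for the sets $s_i$ in each component of $G$. Glue them into a junction tree, and attach each $s_i$ as a new leaf to a node containing it.

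Every old node lies in some $s_i$. It therefore lies in its neighbor on the path to that leaf and can be merged into that neighbor. Repeating this leaves a junction tree on $s_1,\dots,s_n$. □

Thus decomposability is necessary for propagating evidence on all variables within the sets of the model. It is not necessary for conditioning on one variable, as the first example shows.

**Example 1.** Take the sets $\{Z_1\},\dots,\{Z_M\}$, followed by $\{Z_i,Z_j,W_{ij}\}$ for all $i<j$. Every cover of this structure has a member containing all $Z_i$. However, all members of a list $\mathcal A(\{X\}\cup s_j)$ lie in two sets of the structure, and any two sets have RIP. So every conditioning query of [13] can be answered within the original three-variable sets.

The next example confirms, for computations with the VBS operators, the remark in [13] that conditioning can be very hard.

**Example 2.** Let $H$ be a cubic graph with edges numbered $1,\dots,L$. Start with a set $\{Z_v\}$ for each vertex $v$. For $\ell=1,2$ and each edge $f=\{v,v'\}$ in order, append
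$$\{Z_v,Z_{v'},W_f^\ell\},\qquad\{Y_{f-1}^\ell,W_f^\ell,Y_f^\ell\},$$
omitting $Y_0^\ell$. Condition on $X=Y_L^1$, and let $q$ be the last set. Then $b=t\setminus\{X\}$.

Suppose a component $c$ of a hideable set contains some $Z_v$. The paths from $Z_v$ along the two chains leave $c$ at a variable with superscript $1$ and at a variable with superscript $2$. No $s_i$ contains both, a contradiction. So no $Z_v$ is hidden, and every cover induces a tree decomposition of $H$.

Cubic expanders have treewidth linear in their size [8], and here $n_Y\le7$ for all $Y$. Give every variable 16 states. By Theorem 1, for almost all positive models, every computation of this one marginal forms a table on $\Omega(|t|)$ variables. This holds although the model has dimension three and all its marginals $\tau^{\downarrow s_i}$ are given.

**Example 3.** Append to Example 2 the sets $\{Y_L^1,X'\}$, $\{Y_L^2,Y'\}$ and $\{Y_L^1,Y_L^2,V\}$, where $X',Y',V$ are new. Condition on $X'$, with $q=\{Y_L^2,Y'\}$. The graph $G$ still has linear treewidth. But now all variables of $a$ other than $X',Y_L^1,Y_L^2,Y'$ can be hidden, and the query is local for $\mathcal D=\mathcal S$. Notice that $V\notin a$. Ordinary pruning would discard the table that makes this computation possible.

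## 8. Local Computation in Possibility Theory

The restriction to probability theory in Theorem 1, Statement 2, cannot simply be dropped. In possibility theory with the product $t$-norm, marginalization is maximization. For positive tables, removal then also provides minimization, because $\min f=1/\max(1/f)$.

**Example 4.** Denote six variables by $1,\dots,6$. Let $s_i=\{i\}$, $r=\emptyset$ and $q=\{4\}$. Take evidence $\lambda_{12},\lambda_{23},\lambda_{34},\lambda_{45},\lambda_{56},\lambda_{61}$ on the edges of a cycle. Let $\mathcal K=\mathcal S$, and let $\mathcal D$ consist of the subsets of
$$123,\quad156,\quad135,\quad234,\quad456,\quad246,\quad2356.$$

No variable can be hidden. A cover would give a chordal graph containing the cycle, with all cliques in $\mathcal D$. In a chordal graph, every edge of a cycle forms a triangle with another vertex of that cycle. The edge $12$ therefore forces the chord $13$. But then the edge $34$ of the cycle $1,3,4,5,6$ lies in no permitted triangle on that cycle. So the covering condition fails.

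Now take strictly positive possibility functions. Absorb the $\kappa_i$ into the evidence and ignore normalizing constants. Using the sets $123$, $156$ and $135$, and then $2356$, compute
$$\mu=\max_{1,2,6}\lambda_{12}\lambda_{23}\lambda_{56}\lambda_{61},\qquad \eta=\min_{3,5}\frac{\mu}{\lambda_{23}\lambda_{56}}.$$
We have $\eta\ge\max_1\lambda_{12}\lambda_{61}$ and $\eta\lambda_{23}\lambda_{56}\le\mu$. Hence $\max_{2,6}\eta\lambda_{23}\lambda_{56}=\mu$, and the answer is
$$\max_{3,5}\mu\lambda_{34}\lambda_{45}=\max_{2,6}\ \eta\,\big(\max_3\lambda_{23}\lambda_{34}\big)\big(\max_5\lambda_{45}\lambda_{56}\big).$$
The right side is computed on $234$, $456$ and $246$. Thus the query can be answered $\mathcal D$-locally for all positive possibility functions.

## 9. Summary and Conclusions

We have characterized the queries on a compositional model that a local computation can answer in every VBS. One discards the irrelevant variables, hides regions whose boundary marginals are stored, and covers what remains by a decomposable model. In probability theory with large state spaces, no other use of combination, removal and marginalization reduces the required domains, except on a null set of positive inputs. The criterion is decidable in time polynomial in the structure and the number of permitted sets, and it identifies all structures for which the conditioning result of [13] remains true.

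Several questions remain. Our lower bound needs a number of states that grows with the number of sets containing a variable, so it does not settle the binary case. It does not cover approximation, limits of iterative procedures, or operations on individual table entries. Finally, Example 4 shows that positive possibility functions require a different criterion, which we have not determined.

## References

[1] S. Arnborg, D. G. Corneil, and A. Proskurowski. Complexity of finding embeddings in a $k$-tree. *SIAM Journal on Algebraic and Discrete Methods*, 8(2):277–284, 1987.

[2] C. Beeri, R. Fagin, D. Maier, and M. Yannakakis. On the desirability of acyclic database schemes. *Journal of the ACM*, 30(3):479–513, 1983.

[3] V. Bína and R. Jiroušek. Marginalization in multidimensional compositional models. *Kybernetika*, 42(4):405–422, 2006.

[4] V. Bína, R. Jiroušek, and V. Kratochvíl. Foundations of compositional models: inference. *International Journal of General Systems*, 50(4):409–433, 2021.

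[5] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4):389–410, 1992.

[6] V. Chandrasekaran, N. Srebro, and P. Harsha. Complexity of inference in graphical models. In *Proceedings of UAI*, 2008.

[7] N. Goodman and O. Shmueli. The tree projection theorem and relational query processing. *Journal of Computer and System Sciences*, 28(1):60–79, 1984.

[8] M. Grohe and D. Marx. On tree width, bramble size, and expansion. *Journal of Combinatorial Theory, Series B*, 99(1):218–228, 2009.

[9] P. Heng, X. Hu, and Y. Sun. Decomposition for Bayesian networks: Local and parallel inference. arXiv:2607.04650, 2026.

[10] P. Heng, Y. Sun, and J. Guo. Structural dimension reduction in Bayesian networks. arXiv:2601.08236, 2026.

[11] F. V. Jensen and F. Jensen. Optimal junction trees. In *Proceedings of UAI*, 1994.

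[12] R. Jiroušek. Composition of probability measures on finite spaces. In *Proceedings of UAI*, pages 274–281, 1997.

[13] R. Jiroušek and P. P. Shenoy. Compositional models in valuation-based systems. *International Journal of Approximate Reasoning*, 55(1):277–293, 2014.

[14] J. Kohlas. Inverses, conditionals and compositional operators in separative valuation algebras. arXiv:1612.02587, 2016.

[15] B. Komarath, A. Pandey, and C. S. Rahul. Monotone arithmetic complexity of graph homomorphism polynomials. In *Proceedings of ICALP*, 2022.

[16] J. Kwisthout, H. L. Bodlaender, and L. C. van der Gaag. The necessity of bounded treewidth for efficient inference in Bayesian networks. In *Proceedings of ECAI*, 2010.

[17] F. M. Malvestuto. Marginalization in models generated by compositional expressions. *Kybernetika*, 51(4):541–570, 2015.

[18] Y. Sagiv and O. Shmueli. The equivalence of solving queries and producing tree projections. In *Proceedings of PODS*, pages 160–172, 1986.

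[19] R. D. Shachter. Bayes-Ball: The rational pastime. In *Proceedings of UAI*, 1998.

[20] P. P. Shenoy. Conditional independence in valuation-based systems. *International Journal of Approximate Reasoning*, 10(3):203–234, 1994.

[21] P. P. Shenoy and G. Shafer. Axioms for probability and belief-function propagation. In *Uncertainty in Artificial Intelligence 4*, pages 169–198. North-Holland, 1990.

[22] V. Strassen. Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik*, 264:184–202, 1973.
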